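# Finding Small Hypotheses in Signature-Based Abduction for Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature-based ABox abduction explains an observation by adding assertions over a prescribed vocabulary to a knowledge base. With fresh individuals and complex concepts, such hypotheses can be very large. We determine the complexity of deciding whether one exists within a size bound given in binary, for $\mathcal{ALC}$ and all its extensions by nominals, inverse roles, functionality and qualified number restrictions. The problem is ExpSpace-complete unless nominals and inverse roles are both present. It is 2ExpTime-complete for $\mathcal{ALCOI}$, and $\mathrm{NExpTime}^{\mathrm{NExpTime}}$-complete if counting is added as well. Hence the 2ExpTime bound for $\mathcal{ALCQI}$, which was conjectured to be tight, is tight only if ExpSpace = 2ExpTime. We also show that the least size of a hypothesis is hard to approximate. For suitable exponential factors, this is NExpTime-hard for $\mathcal{EL}_\bot$ and $\mathrm{NExpTime}^{\mathrm{NP}}$-hard for flat hypotheses in $\mathcal{ALC}$. With complex $\mathcal{ALC}$ concepts, it is 2ExpSpace-hard for a suitable triple exponential factor.

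## 1 Introduction

A description logic (DL) knowledge base combines an ontology with a set of facts. When it fails to entail something that has been observed, abduction asks which further facts would account for the observation. Such a *hypothesis* can serve as a diagnosis, as an explanation of a missing entailment, or as a proposal for a repair. In signature-based abduction, it may only use a given set of names, the *abducibles*. Since somebody has to read and check the hypothesis, its size matters.

Suppose, for example, that an audit reports a server to be at risk, and that we know the following:

$$
\begin{aligned}
&\mathsf{Server}\sqsubseteq\exists\mathsf{uses}.\mathsf{Unpatched}, &&\mathsf{Legacy}\sqsubseteq\mathsf{Unpatched},\\
&\exists\mathsf{uses}.(\mathsf{Unpatched}\sqcap\mathsf{Exposed})\sqsubseteq\mathsf{AtRisk}, &&\mathsf{Server}(s).
\end{aligned}
$$

With the abducibles $\mathsf{uses}$, $\mathsf{Legacy}$ and $\mathsf{Exposed}$, two hypotheses for $\mathsf{AtRisk}(s)$ are

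$$\{\mathsf{uses}(s,c),\ \mathsf{Legacy}(c),\ \mathsf{Exposed}(c)\}\qquad\text{and}\qquad\{(\forall\mathsf{uses}.\mathsf{Exposed})(s)\}.$$

The first is *flat*, that is, free of complex concepts, and introduces a fresh individual. The second is smaller, although it constrains every component of the server. The complexity of finding small hypotheses depends on how much a short ABox can say about a large structure.

Size-minimal explanations have been studied for DL-Lite by Calvanese et al. [2013]. For expressive DLs, Koopmann et al. [2020] compute a representation of all hypotheses, without regard to size. Our starting point is Koopmann [2021], who admits both fresh individuals and complex concepts. That paper shows that smallest hypotheses can be exponential for $\mathcal{EL}_\bot$ and triple exponential for $\mathcal{ALC}$. It therefore introduces *size-restricted abduction*, which asks for a hypothesis within a given bound. This problem is NP-complete for $\mathcal{EL}$, NExpTime-complete for $\mathcal{EL}_\bot$, and $\mathrm{NExpTime}^{\mathrm{NP}}$-complete for flat hypotheses in $\mathcal{ALC}$ and $\mathcal{ALCI}$. For the remaining cases up to $\mathcal{ALCQI}$, the paper gives a 2ExpTime upper bound and conjectures that it is tight for $\mathcal{ALCQI}$. It also names the computation of size-minimal flat $\mathcal{EL}_\bot$ hypotheses as a practical goal.

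More recent work addresses neighbouring problems. Haak et al. [2026] study abduction under repair semantics for lightweight DLs, without fresh individuals. Funk et al. [2026] prove NP-completeness of size-restricted concept fitting for an extension of $\mathcal{ALCQI}$, where candidates are evaluated on given interpretations.

We settle the complexity of size-restricted abduction for the common extensions of $\mathcal{ALC}$. We then ask whether giving up exact minimality makes the task easier. The approximation factors that we rule out are of the same kind as the worst-case sizes of hypotheses. Our contributions are as follows.

1. We classify size-restricted abduction for the twelve DLs from $\mathcal{ALC}$ to $\mathcal{ALCOIQ}$ (Theorem 1). This refutes the conjecture unless ExpSpace = 2ExpTime.
2. For $\mathcal{EL}_\bot$ problems of size $n$, we show that approximating the least size within $2^{n^{1-\varepsilon}}$ is NExpTime-hard for every $\varepsilon>0$ (Theorem 2). The known exponential-time procedure achieves the factor $2^{O(n)}$.
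3. For flat hypotheses in $\mathcal{ALC}$, we show that approximation within $2^{n^\varepsilon}$, for some $\varepsilon>0$, is as hard as the exact problem (Theorem 3).
4. For $\mathcal{ALC}$ with complex concepts, we show that approximation within some triple exponential factor is 2ExpSpace-hard (Theorem 4). Here we have no matching upper bound.

Two proofs are sketched in the main text and given in full in the appendix.

## 2 Description Logics and Abduction

$\mathcal{ALC}$ concepts are built from $\top$, $\bot$ and concept names using $\neg$, $\sqcap$, $\sqcup$, $\exists r.C$ and $\forall r.C$. Of these operators, $\mathcal{EL}_\bot$ has only $\sqcap$ and $\exists r.C$. The letter $\mathcal O$ adds nominals $\{a\}$, $\mathcal I$ adds inverse roles $r^-$, $\mathcal F$ adds ${\leqslant}1R.\top$, and $\mathcal Q$ adds ${\leqslant}kR.C$. This gives twelve DLs from $\mathcal{ALC}$ to $\mathcal{ALCOIQ}$. We use the standard semantics without the unique name assumption [Baader et al., 2017].

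A *knowledge base* (KB) is a finite set of inclusions $C\sqsubseteq D$ and assertions $C(a)$ and $r(a,b)$. An *ABox* contains only assertions, and is *flat* if all its concepts are concept names. We write $\mathsf{sub}(E)$ for the subconcepts of $E$, and $\mathsf{sig}(E)$ for its concept and role names. By $\mathsf{size}(E)$ we mean its number of symbols, where names count as one and numbers are written in binary.

**Definition 1** [Koopmann, 2021]. An *$\mathcal L$ abduction problem* $\mathfrak A=\langle\mathcal K,\Phi,\Sigma\rangle$ consists of an $\mathcal L$ KB $\mathcal K$, an $\mathcal L$ ABox $\Phi$, and a finite set $\Sigma$ of concept and role names. A *hypothesis* is an $\mathcal L$ ABox $\mathcal H$, possibly with fresh individuals, such that

$$\mathcal K\cup\mathcal H\not\models\bot,\qquad \mathcal K\cup\mathcal H\models\Phi,\qquad \mathsf{sig}(\mathcal H)\subseteq\Sigma.$$

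In the *flat* variant, $\mathcal H$ must be flat. The least size of a hypothesis is $\mathsf{opt}(\mathfrak A)$, which is $\infty$ if there is none. *Size-restricted abduction* asks, for $\mathfrak A$ and a number $k$ in binary, whether $\mathsf{opt}(\mathfrak A)\le k$.

Names outside $\Sigma$ are *hidden*. As a hypothesis $\mathcal H$ does not mention them, we have:

> $(*)$ No model of $\mathcal K\cup\mathcal H$ can be turned into a model of $\mathcal K$ that violates $\Phi$ by reinterpreting hidden names.

For a word $w=r_1\cdots r_l$ of roles, $\forall w.C$ abbreviates $\forall r_1.\cdots\forall r_l.C$, and similarly for $\exists$. We often read $n$ concepts as the bits of a number. An $\mathcal{ALC}$ concept with $O(n^2)$ occurrences of them can say that this number is preserved, or incremented, along all $r$-edges.

A *tile system* is a finite set of tiles with horizontal and vertical matching conditions. We use the standard encoding of nondeterministic computations by tilings whose rows are configurations [van Emde Boas, 1997].

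In $\mathrm{NExpTime}^{\mathrm{NP}}$ and $\mathrm{NExpTime}^{\mathrm{NExpTime}}$, oracle queries may be exponentially long. All reductions run in polynomial time, and we ignore finitely many short inputs. We put $\exp_3(n)=2^{2^{2^n}}$.

## 3 Size-Restricted Abduction

**Theorem 1.** *Size-restricted $\mathcal L$ abduction is*

- *ExpSpace-complete if $\mathcal L$ lies between $\mathcal{ALC}$ and $\mathcal{ALCQI}$, or between $\mathcal{ALC}$ and $\mathcal{ALCOQ}$;*
- *2ExpTime-complete for $\mathcal L=\mathcal{ALCOI}$;*
- *$\mathrm{NExpTime}^{\mathrm{NExpTime}}$-complete for $\mathcal L\in\{\mathcal{ALCOIF},\mathcal{ALCOIQ}\}$.*

*For the DLs of the first item, the flat variant is $\mathrm{NExpTime}^{\mathrm{NP}}$-complete.*

A candidate hypothesis may be exponentially larger than the background knowledge, but only the latter contains inclusions. The next lemma exploits this.

**Lemma 1.** *Let $\mathcal K$ be a KB and $\mathcal H$ an ABox, both in $\mathcal{ALCQI}$ or both in $\mathcal{ALCOQ}$. Consistency of $\mathcal K\cup\mathcal H$ is decidable in space polynomial in $\mathsf{size}(\mathcal H)+2^{\mathsf{size}(\mathcal K)}$. If $\mathcal H$ is flat, nondeterministic time polynomial in this quantity suffices.*

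*Proof sketch.* We explore a forest-shaped model depth first, counting successors in binary as in Tobies [2001]. Beyond the role depth of $\mathcal H$, only the concepts of $\mathcal K$ matter, and a precomputed table says which branches can be continued. See Appendix A. ∎

The upper bounds of Theorem 1 follow. Up to renaming of fresh individuals, each candidate $\mathcal H$ can be written in exponential space. To test entailment of $C(a)$, we add $\neg C(a)$ to $\mathcal K$ and test consistency. For $r(a,b)$, we add $(\forall r.X)(a)$ and $\neg X(b)$ with a new name $X$.

For the first item, we enumerate the candidates and apply Lemma 1. In the flat variant, we guess a candidate and leave the suitably padded tests to an NP oracle. For $\mathcal{ALCOI}$, we enumerate the candidates and use that consistency is in ExpTime [Sattler and Vardi, 2001]. For $\mathcal{ALCOIQ}$, we guess a candidate and use that consistency is in NExpTime, even with binary numbers [Pratt-Hartmann, 2005].

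Hardness of the flat variant is due to Koopmann [2021], and also follows from Theorem 3. For the other lower bounds, we relate the size of hypotheses to a measure on alternating computations.

A *machine* $M$ is an alternating one-tape Turing machine together with a number $n\ge1$ in unary. It works on $m=2^n$ cells, which are initially blank apart from two end markers. States are existential, universal, accepting or rejecting, and each state has a *letter*, either $r$ or $s$. Each non-halting configuration has a first and a second successor.

An *accepting tree* is a finite tree of configurations rooted in the initial one. Existential nodes have one of their successors as a child, universal nodes have both, and leaves are accepting. The *trace* of a node is the word formed by the letters of its proper ancestors. Let $\mathsf{tr}(M)$ be the least number of distinct traces in an accepting tree, or $\infty$ if there is no such tree.

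**Lemma 2.** *From a machine $M$, one can compute in polynomial time an $\mathcal{ALC}$ abduction problem $\mathfrak A_M$ and a number $b$, polynomial in $m$ and the size of $M$, with the following properties.*

1. *If $\mathsf{tr}(M)=\infty$, then $\mathfrak A_M$ has no hypothesis, even in $\mathcal{ALCOIQ}$.*
2. *Otherwise, $\mathcal{ALC}$ hypotheses satisfy $\sqrt{\mathsf{tr}(M)-1}\le\mathsf{opt}(\mathfrak A_M)\le b\cdot\mathsf{tr}(M)^2$.*

*Proof.* Following an idea of Ghilardi et al. [2006], we use hidden names to search for faults in an encoded computation.

Write configurations as words of length $m$, with the state attached to the scanned symbol. The *window* of a cell consists of its symbol and the two adjacent symbols, with $\#$ beyond the ends. The symbol of this cell in the $j$-th successor configuration is a function $\delta_j$ of the window.

A *label* consists of a window, a state, and an index $j\in\{0,1,2\}$. The index records which move produced the configuration, with $0$ for the initial one. Let $T$ be the set of labels, and take a concept name $A_t$ for each $t\in T$. A label $t'$ *follows* $t$ if it has an index $j\neq0$ and its middle symbol is $\delta_j$ of the window of $t$. Let $N_t$ be the disjunction of all $A_{t'}$ such that $t'$ follows $t$.

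In this proof, successors are $r$- or $s$-successors, and we write $\Diamond C$ for $\exists r.C\sqcup\exists s.C$. The first part of $\mathcal K$ expresses the following with axioms of polynomial size.

- **V1.** Each element has exactly one label, and a position below $m$ given by names $P_1,\dots,P_n$. Successors have the next position modulo $m$. Windows start with $\#$ at position $0$ and end with $\#$ at position $m-1$.
- **V2.** An element at a position below $m-1$ has an $r$-successor and no $s$-successor. Each successor has the same state and index, and its window starts with the last two symbols of the element's window.
- **V3.** At position $m-1$, the state is not rejecting. If it is accepting, there is no successor. Otherwise, all successors are reached by the letter of the state and have index $1$ or $2$. One of these indices occurs if the state is existential, and both occur if it is universal.
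- **V4.** The individual $a$ has position and index $0$. At index $0$, the middle symbol is that of the initial configuration at the given position.

Let $\Sigma$ consist of the names used so far, a concept name $\mathsf{Bad}$, and a role name $\mathsf{spy}$ that is needed only in Lemma 3. The observation is $\mathsf{Goal}(a)$.

The second part of $\mathcal K$ uses hidden names $\mathsf{Goal}$, $Q_1,\dots,Q_n$ and $F_t$. It states that the truth values of the $Q_i$ are passed on to all successors. With $\mathsf{Eq}$ the conjunction of all $P_i\leftrightarrow Q_i$, it also contains

$$
\begin{aligned}
\neg\mathsf{Goal}&\sqsubseteq \mathsf{Bad}\sqcup\Diamond\neg\mathsf{Goal}\sqcup\bigsqcup_{t\in T}(\mathsf{Eq}\sqcap A_t\sqcap\Diamond F_t),\\
F_t&\sqsubseteq(\mathsf{Eq}\sqcap\neg N_t)\sqcup(\neg\mathsf{Eq}\sqcap\Diamond F_t)\qquad(t\in T).
\end{aligned}
$$

A *fault* is a path of successors from $a$ that is infinite, or ends in $\mathsf{Bad}$, or ends in a label that does not follow the label $m$ steps earlier.

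*Claim.* A model of V1–V4 has a fault iff its hidden names can be interpreted so that it satisfies $\mathcal K$ and $\neg\mathsf{Goal}(a)$.

Suppose that $\mathcal K$ and $\neg\mathsf{Goal}(a)$ hold. Following the first axiom, we obtain an infinite path, reach $\mathsf{Bad}$, or reach an element $d$ in some $\mathsf{Eq}\sqcap A_t\sqcap\Diamond F_t$. On a path from $d$, $\mathsf{Eq}$ next holds after exactly $m$ steps. In the last case, the second axiom therefore yields a fault.

Conversely, for a fault of the first two kinds, make $\mathsf{Goal}$ false exactly on the path and leave the other hidden names empty. For the third kind, let $d$ be the earlier element and $t$ its label. Make $\mathsf{Goal}$ false exactly on the path up to $d$, and $F_t$ true exactly on the next $m$ elements. Leave the other $F_{t'}$ empty, and let the $Q_i$ encode the position of $d$ everywhere. This proves the claim.

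By the claim and $(*)$, an ABox $\mathcal H$ over $\Sigma$ is a hypothesis iff $\mathcal K\cup\mathcal H$ has a model and none of its models has a fault.

*Point 1.* Consider a model of V1–V4 without faults of the third kind. By induction, the blocks of $m$ elements on any path from $a$ spell a computation of $M$, and carry the correct states. Choosing successors according to V2 and V3 gives a computation tree without rejecting configurations. If there is no infinite path, this tree is finite by König's lemma. So every model without faults contains an accepting tree. Each node is reached from $a$ by the role word obtained from its trace by replacing every letter $R$ with $r^{m-1}R$.

*Upper bound.* Take an accepting tree with $\mathsf{tr}(M)$ traces, and replace each node by a chain of $m$ labelled elements. With $\mathsf{Goal}$ true everywhere and $\mathsf{Bad}$, $Q_i$, $F_t$ empty, this is a model of $\mathcal K$. The set $\Pi$ of role words on its paths from $a$ is prefix-closed and has $m\cdot\mathsf{tr}(M)$ members. Let $\mathcal H$ consist of

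$$
\begin{aligned}
&(\forall u.\neg\mathsf{Bad})(a)&&\text{for }u\in\Pi,\\
&(\forall uR.\bot)(a)&&\text{for }u\in\Pi,\ R\in\{r,s\},\ uR\notin\Pi,\\
&(\forall u.(\neg A_t\sqcup\forall v.N_t))(a)&&\text{for }uv\in\Pi,\ |v|=m,\ t\in T.
\end{aligned}
$$

Our model satisfies $\mathcal H$, and no model of $\mathcal K\cup\mathcal H$ has a fault. There are $O(|\Pi||T|)$ assertions, each of size $O(|\Pi|+|T|)$. Hence some $b\in O(m^2|T|^2)$ suffices.

*Lower bound.* Let $\mathcal H$ be an $\mathcal{ALC}$ hypothesis. Let $\Pi_{\mathcal H}$ contain the empty word and all words $R_1\cdots R_l$ such that $\mathcal H$ has restrictions on $R_1,\dots,R_l$, each nested in the previous one with no other restriction in between. Such a chain is determined by its first and last restriction, so $|\Pi_{\mathcal H}|\le\mathsf{size}(\mathcal H)^2+1$.

Take a model $\mathcal I$ of $\mathcal K\cup\mathcal H$. Attach a fresh copy of its unravelling at $a$, identifying the root with $a^{\mathcal I}$. This preserves all $\mathcal{ALC}$ concepts, so the result is still a model.

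Suppose that a path of successors from $a$ in $\mathcal I$ has a word $w\notin\Pi_{\mathcal H}$, and let $e$ be its end in the copy. Every path from a named element to $e$ has $w$ as a suffix. Since $\Pi_{\mathcal H}$ is suffix-closed, no assertion of $\mathcal H$ depends on the concept names at $e$. Adding $e$ to $\mathsf{Bad}$ therefore preserves $\mathcal K\cup\mathcal H$ and creates a fault, which is impossible.

Thus the traces of the accepting tree in $\mathcal I$ map injectively into $\Pi_{\mathcal H}$, and $\mathsf{tr}(M)\le\mathsf{size}(\mathcal H)^2+1$. ∎

**Lemma 3.** *Size-restricted abduction is ExpSpace-hard for every DL from $\mathcal{ALC}$ to $\mathcal{ALCOIQ}$, and 2ExpTime-hard for $\mathcal{ALCOI}$.*

*Proof.* ExpSpace equals alternating exponential time, and 2ExpTime equals alternating exponential space [Chandra et al., 1981]. In both cases, we build the input into a machine $M$ that halts on all branches and has only the letter $r$. If $M$ rejects, then $\mathfrak A_M$ has no hypothesis.

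In the first case, we may assume that $M$ halts within $m$ steps. If it accepts, then $\mathsf{tr}(M)\le m+1$. We can thus take the size bound $b(m+1)^2$.

In the second case, we use $a$ as a spy point [Areces et al., 1999]. Let $C$ be the conjunction of $\neg\mathsf{Bad}$, $\forall r.\exists\mathsf{spy}.\{a\}$, and all concepts $\neg A_t\sqcup\forall r^m.N_t$. Put

$$\mathcal H=\{\mathsf{spy}(a,a),\ (\forall\mathsf{spy}^-.C)(a)\}.$$

In a model of $\mathcal K\cup\mathcal H$, every element reachable from $a$ satisfies $C$. This excludes faults of the last two kinds. All paths from $a$ then spell computations, and so are finite. If $M$ accepts, an accepting tree with $\mathsf{spy}$-edges from all elements to $a$ yields a model of $\mathcal K\cup\mathcal H$. We can thus take the bound $\mathsf{size}(\mathcal H)$, which is computable in polynomial time. ∎

**Lemma 4.** *Size-restricted abduction is $\mathrm{NExpTime}^{\mathrm{NExpTime}}$-hard for $\mathcal{ALCOIF}$ and $\mathcal{ALCOIQ}$.*

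*Proof sketch.* A hypothesis of exponential size can enforce a grid of double exponential size, and write a run of an oracle machine into its first row. Consistency then verifies the positive oracle answers, and entailment verifies the negative ones. See Appendix B. ∎

This completes the proof of Theorem 1.

## 4 Approximation with Flat Hypotheses

**Definition 2.** For a function $g$, *$g$-approximation* is the following promise problem. Given $\mathfrak A$ of size $n$ and a number $k$, distinguish $\mathsf{opt}(\mathfrak A)\le k$ from $g(n)\cdot k<\mathsf{opt}(\mathfrak A)<\infty$.

Any procedure that returns a number between $\mathsf{opt}(\mathfrak A)$ and $g(n)\cdot\mathsf{opt}(\mathfrak A)$ solves this problem. A hypothesis is promised to exist, so hardness does not come from deciding existence. In this section, $k$ is given in binary.

For $\mathcal{EL}_\bot$, the type-based procedure of Koopmann [2021] finds in exponential time a flat hypothesis of size $2^{O(n)}$ whenever one exists. It makes no attempt to minimise. Nevertheless, its approximation factor is close to the best possible in exponential time, unless ExpTime = NExpTime.

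**Theorem 2.** *For every $\varepsilon>0$, $2^{n^{1-\varepsilon}}$-approximation is NExpTime-hard for $\mathcal{EL}_\bot$, both for flat and for arbitrary hypotheses.*

We first relate hypotheses to derivations. A *rule system* over $\{0,1\}^m$ consists of a goal string and two Boolean circuits. One defines a set of initial strings, and the other a set of rules $u\leftarrow v,w$. A *derivation* is a sequence of strings that contains the goal, and in which each string is initial or follows from earlier ones by a rule. Let $D$ be the least length of a derivation.

**Lemma 5.** *From a rule system, one can compute in polynomial time an $\mathcal{EL}_\bot$ abduction problem $\mathfrak A$, of size linear in $m$ and the circuits, such that $D-1\le\mathsf{opt}(\mathfrak A)\le(6m+6)D$. This holds for flat and for arbitrary hypotheses.*

*Proof.* Each individual stores three strings. For $e\in\{0,1,2\}$, the name $B^c_{e,i}$ says that bit $i$ of string $e$ is $c$. These names and two roles $r,s$ form $\Sigma$. The KB contains

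$$B^0_{e,i}\sqcap B^1_{e,i}\sqsubseteq\bot,\qquad B^c_{1,i}\sqcap\exists r.B^{1-c}_{0,i}\sqsubseteq\bot,\qquad B^c_{2,i}\sqcap\exists s.B^{1-c}_{0,i}\sqsubseteq\bot.$$

Further inclusions evaluate the circuits, using two hidden names per gate. Provided that all $3m$ bits are set, they derive $\mathsf{Init}$ if string $0$ is initial, and $\mathsf{Rule}$ if the three strings form a rule. Finally, we add

$$\mathsf{Init}\sqsubseteq G,\qquad\mathsf{Rule}\sqcap\exists r.G\sqcap\exists s.G\sqsubseteq G,$$

and assert that string $0$ of $a$ is the goal. The observation is $G(a)$.

A derivation gives a flat hypothesis with one individual per string. Each individual has $3m$ concept assertions and at most two outgoing role assertions.

Conversely, flatten a hypothesis $\mathcal H$ by naming the witnesses of its existential restrictions. Including $a$, this leaves at most $\mathsf{size}(\mathcal H)+1$ individuals. Since the inclusions create no elements, applying them exhaustively gives a model on these individuals, in which $G(a)$ must hold. List the individuals in the order in which they receive $G$. By the axioms with $\bot$, their strings $0$ form a derivation. ∎

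*Proof of Theorem 2.* We adapt to the exponential scale the use of two-prover games to show that proof length is hard to approximate [Alekhnovich et al., 2001].

Every $L\in\mathrm{NExpTime}$ has a polynomial-time two-prover one-round verifier [Feige and Lovász, 1992]. From a random string $u$, the verifier computes a question $q_e(u)$ for each prover $e\in\{1,2\}$. It then decides on the basis of $u$ and the two answers. If $x\in L$, some pair of strategies is always accepted. Otherwise, every pair is accepted with probability at most $1/2$. With answers of length $\lambda$, repeating the protocol $t$ times in parallel reduces this error to $2^{-\Omega(t/\lambda)}$ [Raz, 1998].

Hence, for a constant $c$ independent of $t$, the repeated verifier has circuits of size $O(t|x|^c)$ and error at most $4^{-\kappa}$, where $\kappa=\lfloor t/|x|^c\rfloor$. Let $\rho$ be its number of random bits, and $\pi_e(q)$ the probability that $q_e(u)=q$. Our rule system has three parts.

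- For each prover $e$, question $q$ and answer $\alpha$, there is a chain of strings $(e,q,\alpha,u,l)$. It passes through all $u\in\{0,1\}^\rho$ in order. If $q_e(u)=q$, the counter $l$ takes $2^\rho$ values, and otherwise one value. Each string follows only from the next, and the last one is initial. Call the first one $[e,q,\alpha]$.
- For each word $u$ of length at most $\rho$, there is a string $[u]$. The goal belongs to the empty word. For $|u|<\rho$, we have $[u]\leftarrow[u0],[u1]$. For $|u|=\rho$, we have $[u]\leftarrow[1,q_1(u),\alpha_1],[2,q_2(u),\alpha_2]$ whenever the verifier accepts $(u,\alpha_1,\alpha_2)$.
- The goal also follows from a separate chain of length $2^\kappa4^\rho$, so that $D<\infty$.

Strings and circuits have size $O(t|x|^c)$. If $\pi_e(q)>0$, the chain for $[e,q,\alpha]$ has length between $4^\rho\pi_e(q)$ and $2\cdot4^\rho\pi_e(q)$.

If $x\in L$, one answer per question suffices, and

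$$D\le2^{\rho+1}+4\cdot4^\rho\le6\cdot4^\rho.$$

Now let $x\notin L$. We show that $D\ge2^\kappa4^\rho$. This is clear if a shortest derivation uses the separate chain. Otherwise, let $a_e(u)$ be the number of answers $\alpha$ for which it contains $[e,q_e(u),\alpha]$. Since the chains are disjoint, $\mathbb E[a_1+a_2]\le D/4^\rho$.

Let each prover choose uniformly among these answers to its question. For every $u$, some pair of them is accepted. By the inequality of means and Jensen's inequality,

$$4^{-\kappa}\ \ge\ \mathbb E\left[\frac1{a_1a_2}\right]\ \ge\ \mathbb E\left[\frac4{(a_1+a_2)^2}\right]\ \ge\ \frac4{(D/4^\rho)^2}.$$

This gives the claimed bound.

Lemma 5 now yields a problem of size $n=O(t|x|^c)$ with a gap of $2^\kappa/O(t|x|^c)$. Take $t=|x|^d$, where $d$ is large enough that $(d-c)/(d+c)>1-\varepsilon$. The gap then exceeds $2^{n^{1-\varepsilon}}$. ∎

For flat hypotheses in $\mathcal{ALC}$, existence is in coNExpTime [Koopmann, 2021]. Again, approximation is as hard as the size-restricted problem.

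**Theorem 3.** *For some $\varepsilon>0$, $2^{n^\varepsilon}$-approximation is $\mathrm{NExpTime}^{\mathrm{NP}}$-hard for flat $\mathcal{ALC}$ abduction.*

*Proof.* We first create a gap by the method of Umans [1999], with a code in place of a disperser.

Let $L$ be complete for $\mathrm{NExpTime}^{\mathrm{NP}}$. Then $x\in L$ iff there is a *good* bit string $y$ of length $d=2^{\mathrm{poly}(|x|)}$, where failure to be good can be verified in nondeterministic exponential time. Here $y$ describes an accepting run, with certificates for the positive oracle answers.

Let $g=2^{|x|}$, and let $F$ be the field with $2gd$ elements. Read $y$ as the coefficients of a polynomial $f_y$ over $F$. Call $S\subseteq F^2$ *sufficient* if $|S|>g|F|$, or if $S$ contains the graph of $f_y$ for some good $y$. Supersets of sufficient sets are sufficient, and so is $F^2$. The least size $\sigma$ of a sufficient set is at most $|F|$ if $x\in L$, and exceeds $g|F|$ otherwise.

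Given $S\subseteq F^2$, all polynomials of degree at most $d$ that pass through more than $\sqrt{d|S|}$ of its points can be listed in time polynomial in $|S|$ and $|F|$ [Guruswami and Sudan, 1999]. If $|S|\le g|F|$, then $|F|>\sqrt{d|S|}$, so the list includes every $f_y$ whose graph lies in $S$. Thus insufficiency can be verified in nondeterministic exponential time.

Identify $F^2$ with the numbers below $|F|^2$. Encoding this verification gives a tile system with a set $T^1$ of marked tiles, and a number $p$ polynomial in $|x|$. We consider tilings of the $2^p\times2^p$ square with prescribed first and last tiles. The sets

$$\{i<|F|^2\mid\text{the tile at }(i,0)\text{ is in }T^1\}$$

that arise from such tilings are exactly the insufficient sets.

In the abduction problem, every element has coordinates $(i,j,l)$ with $i,j<2^p$ and $l<4^p$. The individual $a$ is at $(0,0,0)$. The abducibles are three roles $h,v,z$, and the observation is $\mathsf{Goal}(a)$. The KB states the following.

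- The roles $h$, $v$ and $z$ increment $i$, $j$ and $l$, respectively, without overflow. Each preserves the other two coordinates.
- $\mathsf{Paid}$ holds if $l=4^p-1$, and $\exists z.\mathsf{Paid}\sqsubseteq\mathsf{Paid}$.
- $\neg\mathsf{Goal}$ is passed on along $h$ and $v$. Its instances carry exactly one tile, subject to the matching conditions and the prescribed tiles.
- An instance of $\neg\mathsf{Goal}\sqcap\mathsf{Paid}$ with $j=0$ and $i<|F|^2$ carries a tile from $T^1$.

We claim that $4^p\sigma\le\mathsf{opt}(\mathfrak A)\le9\cdot4^p\sigma$.

For the upper bound, take a sufficient set $S$ of size $\sigma$. Assert the $h$- and $v$-edges of the square at $l=0$, with origin $a$. For each $i\in S$, add a $z$-chain of $4^p$ individuals starting at $(i,0,0)$. This ABox is consistent with the KB, since $\mathsf{Goal}$ may hold everywhere. A model with $\neg\mathsf{Goal}(a)$ would give a tiling for a superset of $S$, which is impossible.

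For the lower bound, let $\mathcal H$ be a flat hypothesis. Form an interpretation on its individuals and $a$, with exactly the asserted edges. Copy the coordinates from some model of $\mathcal K\cup\mathcal H$, and interpret $\mathsf{Paid}$ minimally. Let $S$ contain those $i<|F|^2$ for which some individual at $(i,0,0)$ satisfies $\mathsf{Paid}$. Each such $i$ requires $4^p$ individuals of $\mathcal H$ with first coordinate $i$, so $\mathsf{size}(\mathcal H)\ge4^p|S|$.

If $S$ were insufficient, we could take a tiling for $S$, make $\mathsf{Goal}$ false exactly where $l=0$, and tile these individuals by their coordinates. This would be a model of $\mathcal K\cup\mathcal H$ that violates the observation. Hence $|S|\ge\sigma$.

With $k=9\cdot4^p|F|$, we obtain a gap of $2^{|x|}/9$ on a problem of size polynomial in $|x|$. ∎

## 5 Approximation with Complex Concepts

For $\mathcal{ALC}$ with complex concepts, Koopmann [2021] gives a triple exponential size bound and places existence in $\mathrm{N2ExpTime}^{\mathrm{NP}}$, a subclass of 2ExpSpace. To reach sizes of this magnitude, we now give the threshold $k$ in the form $\exp_3(\ell)$, with $\ell$ in unary.

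**Theorem 4.** *For some $\varepsilon>0$, $\exp_3(n^\varepsilon)$-approximation with thresholds given in this form is 2ExpSpace-hard for $\mathcal{ALC}$.*

The machines of Lemma 2 have only exponential space, and their branches cannot communicate. However, a small number of traces forces different branches to agree on their letters. We use this to let many branches check one long computation, each taking a single tape cell as in Kozen [1977].

*Proof.* Fix a 2ExpSpace-complete language $L$. Let $M_0$ be a deterministic one-tape machine that decides $x\in L$ on $N=2^{2^p}$ cells, where $p\ge|x|$ is polynomial in $|x|$.

A *candidate* is a sequence of words of length $N$ over the configuration alphabet of $M_0$. Its first word is the initial configuration on $x$, and its last word is the only one that contains the accepting state. We code symbols by bit blocks of equal length, so that no candidate is a proper prefix of another.

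A candidate *passes test $i$* if, in every word after the first, symbol $i$ is the one that $M_0$ prescribes for the window at $i$ in the previous word. A candidate passes all $N$ tests iff it is the accepting computation on $x$. That computation has length $2^{O(N)}$.

We construct a machine $M$ that *outputs* the bit $0$ or $1$ by a step with the letter $r$ or $s$, respectively. All other steps have the letter $r$. Put $J=N^8$. The machine chooses existentially between two programs.

1. Choose universally and output $J$ bits, one at a time. Then accept.
2. Repeat the following $J$ times, and then accept. Choose $i<N$ universally. Guess and output a candidate symbol by symbol, and reject if it is malformed or fails test $i$.

The machine stores only $i$, a few symbols, and counters up to $N$ and $J$. So $2^{O(p)}$ cells suffice. We perform all choices of $i$, comparisons and increments by complete sweeps over the tape. This ensures that, within either program, the times of the next output and of acceptance depend only on the bits output so far. It also leaves $2^{O(p)}$ steps between outputs.

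Consequently, branches of an accepting tree with equal outputs have equal traces. If neither of two outputs is a prefix of the other, the traces differ. By the first program, $\mathsf{tr}(M)<\infty$.

If $x\in L$, every branch of the second program can output the accepting computation $J$ times. All traces are then prefixes of a single word of length $2^{O(N)}$. By Lemma 2,

$$\mathsf{opt}(\mathfrak A_M)\le2^{O(N)}\le2^{N^2}=\exp_3(p+1).$$

If $x\notin L$, consider any accepting tree. If it uses the first program, it has at least $2^J$ traces. Suppose it uses the second, and take a node at which a repetition starts. The $N$ branches from this node cannot all output the same candidate, since that candidate would pass every test. So two of them output candidates of which neither is a prefix of the other. By induction over the repetitions, there are again at least $2^J$ traces. By Lemma 2,

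$$\mathsf{opt}(\mathfrak A_M)\ge\sqrt{2^{N^8}-1}>2^{N^4}\ge\exp_3(p+1)^2.$$

Take $\ell=p+1$. The gap is at least $\exp_3(\ell)$. The size $n$ of $\mathfrak A_M$ is polynomial in $\ell$, so $\ell\ge n^\varepsilon$ for some fixed $\varepsilon>0$. ∎

## 6 Outlook

We have not determined the exact complexity of computing $\mathsf{opt}(\mathfrak A)$ for $\mathcal{ALC}$. Lemma 1 and the size bound of Koopmann [2021] give triple exponential space, which is one exponential above Theorem 4. It would also be useful to extend Theorem 1 to transitive roles and to conjunctive queries as observations. For implementations, Theorems 2 and 3 suggest that useful approximation guarantees will have to rely on restrictions of the ontology. Finding restrictions that existing ontologies satisfy is a natural next step.

# Proof Details

## A Reasoning with Large Hypotheses

*Proof of Lemma 1.* We may assume that some individual occurs. We express $\exists$ and $\forall$ through negation and ${\leqslant}0$, so that all restrictions have the form ${\leqslant}kR.C$. Only role names from $\mathcal K\cup\mathcal H$ are considered.

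Let $S_0=\mathsf{sub}(\mathcal K)$. Let $S_i$ extend $S_0$ by the subconcepts of $\mathcal H$ of role depth less than $i$. Choose $d\le\mathsf{size}(\mathcal H)+1$ with $S_d=\mathsf{sub}(\mathcal K\cup\mathcal H)$. If $\mathcal H$ is flat, we first delete its assertions about concept names that do not occur in $\mathcal K$, and take $d=0$. Write $i^-=\max(i-1,0)$. Whenever ${\leqslant}kR.C\in S_i$, we have $C\in S_{i^-}$.

An *$i$-type* is a subset of $S_i$ that respects the Boolean operators and the inclusions of $\mathcal K$. A *core* consists of a set of nodes, a surjection from the individuals onto them, role edges between the nodes, and a $d$-type for each node. It must agree with all assertions. A nominal $\{a\}\in S_d$ must belong to the type of the node of $a$ and to no other.

A *neighbourhood* is a finite multiset of pairs $(R,t')$ of a role and a type. It *fits* an $i$-type $t$ if, for every ${\leqslant}kR.C\in S_i$, this concept belongs to $t$ iff at most $k$ pairs $(R,t')$ have $C\in t'$.

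Fix a core. Let $s,t$ be $i$-types, where no nominal is a member of $t$. The triple $(s,R,t)$ describes a node of type $t$ that is reached by $R$ from a parent of type $s$. It is *$i$-good* if some neighbourhood fits $t$ and consists of:

- the pair $(R^-,s)$;
- *children* $(R',t')$ such that $(t\cap S_{i^-},R',t')$ is $i^-$-good;
- for $\mathcal{ALCOQ}$ only, the pairs contributed by a set of edges to core nodes.

For $\mathcal{ALCOQ}$, children and edges to the core use role names only. For $i=0$, we take the greatest set of triples that satisfies the definition. The core is *accepted* if, at each node, its core edges in both directions together with some children fit its type. We show that $\mathcal K\cup\mathcal H$ is consistent iff some core is accepted.

Given an accepted core, create children recursively according to the chosen neighbourhoods. Every neighbour of a node with an $i$-type has a type that decides all concepts in $S_{i^-}$. In the $\mathcal{ALCOQ}$ case, new edges into the core do not affect its restrictions, because there are no inverse roles. By induction on $C\in S_i$, a node with an $i$-type satisfies $C$ iff $C$ is in that type. So the inclusions hold everywhere, and the assertions hold in the core.

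Conversely, let $\mathcal I$ be a model. Take as the core its named elements, with their types and all edges between them. For $\mathcal{ALCQI}$, every edge $(e,f)\in R^{\mathcal I}$ gives an $i$-good triple for every $i$. As children, use all pairs of a role $R'$ and an $R'$-neighbour of $f$, except $(R^-,e)$. For $\mathcal{ALCOQ}$, the same holds for unnamed $f$, with named successors represented by edges to the core. For $i=0$, the triples obtained in this way support one another, and for $i>0$ we use induction. The children of a core node are its unnamed neighbours. In all cases, it suffices to keep at most $k+1$ children for each restriction ${\leqslant}kR.C$ that is false, so the neighbourhoods can be taken finite.

To test whether a fitting neighbourhood exists, guess its children one at a time. Keep one binary counter per restriction, capped at $k+1$. Apart from the tests for goodness of the children, this takes polynomial space, and it can be made deterministic by Savitch's theorem. The table of $0$-good triples has $2^{O(\mathsf{size}(\mathcal K))}$ entries per role, and is computed by repeatedly deleting unsupported triples. The other levels are handled by a recursion of depth at most $d$. Enumerating the cores gives the space bound.

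If $d=0$, guess the core, a set of triples that support one another, and all required neighbourhoods, with multiplicities in binary. This certificate can be written and checked in time polynomial in $\mathsf{size}(\mathcal H)+2^{\mathsf{size}(\mathcal K)}$. ∎

## B Nominals, Inverse Roles and Counting

*Proof of Lemma 4.* Let $L\in\mathrm{NExpTime}^{\mathrm{NExpTime}}$, and let $x$ be an input. We code runs of the oracle machine, including queries and claimed answers, by bit strings $y$ of a fixed exponential length.

Let $M_1$ be a nondeterministic machine that accepts $y$ iff it codes an accepting run on $x$ whose positive answers are correct. Let $M_2$ accept $y$ iff one of its negative answers is wrong. Then $x\in L$ iff some $y$ is accepted by $M_1$ and not by $M_2$.

Both machines have one tape, with $y$ at the start of a read-only track whose remainder they ignore. We assume that $M_1$ reads all of $y$. Both halt on all branches in fewer than $S/2$ steps, where $S=2^m$, $m=2^n$, and $n$ is polynomial in $|x|$.

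Encode them by tile systems $T_1$ and $T_2$, letting accepting configurations repeat. A *frame* is a $T_1$-tiling of a finite rectangle with a tile $t_0$ at the lower left and a tile $t_e$ at the upper right. These tiles force the bottom row to be initial, the top row to be accepting, and the head to stay inside. Each tile shows a bit of the read-only track, so a frame determines a word $y$.

The system $T_2$ has no tile for a rejecting state, and no conditions on the right and top borders. A *compatibility* relation between $T_1$ and $T_2$ transfers the track bits and the marks for the bottom row and left column. This gives two facts.

- **F1.** The word of every frame is accepted by $M_1$. Every word accepted by $M_1$ belongs to some $S\times S$ frame.
- **F2.** If $M_2$ accepts the word of a frame, then the frame has a cellwise compatible $T_2$-tiling, obtained by cropping the computation. For $S\times S$ frames the converse also holds, as the right border is too far away to influence the computation.

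The KB states that roles $h$ and $v$ are functional. Every element satisfies exactly one $A_t$ with $t\in T_1$, subject to the matching conditions along $h$ and $v$. The KB also contains $A_{t_0}(a)$, $A_{t_e}(o)$, and

$$\exists h.\top\sqsubseteq\forall v.\exists h.\top,\qquad\forall h.\bot\sqsubseteq\forall v.\forall h.\bot,\qquad\forall h.\bot\sqcap\forall v.\bot\sqsubseteq A_{t_e},$$

together with the first two inclusions with $h$ and $v$ exchanged. The abducibles are the names used so far, two roles $\mathsf{spy}$ and $\mathsf{bit}$, and a concept name $P$. The observation is $\mathsf{Goal}(a)$.

Hidden names detect open grid cells, as in Lutz et al. [2007] and Baader et al. [2016], or describe a $T_2$-tiling:

$$\neg\mathsf{Goal}\sqsubseteq Z\sqcup\bigsqcup_{t\in T_2}B_t,\qquad Z\sqsubseteq\exists h.Z\sqcup\exists v.Z\sqcup(\exists h.\exists v.Y\sqcap\exists v.\exists h.\neg Y).$$

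The $B_t$ are pairwise disjoint. An instance of $B_t$ must carry a compatible $T_1$-tile, and each of its $h$- and $v$-successors must satisfy a matching $B_{t'}$.

*If there is a hypothesis, then $x\in L$.* Let $\mathcal H$ be a hypothesis, take a model of $\mathcal K\cup\mathcal H$, and consider the elements reachable from $a$ by $h$ and $v$. There is no infinite path among them, and $h$ and $v$ commute wherever both compositions are defined. Otherwise, we could interpret $Z$ along the offending path, and $Y$ as a singleton, contradicting $(*)$.

It follows that these elements form a finite rectangle. Its bottom row is the maximal $h$-path from $a$. By the border axioms, either no element of a row has a $v$-successor, or all do. In the second case, the successors form a maximal $h$-path of the same length. Different cells are different elements, because an element determines its distances to the right and top borders.

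The rectangle carries a frame. It has no compatible $T_2$-tiling, since we could otherwise use that tiling for the $B_t$ and again contradict $(*)$. By F1 and F2, $x\in L$.

*If $x\in L$, then there is a hypothesis of exponential size.* Let $y$ be accepted by $M_1$ and not by $M_2$. We use the grid construction of Tobies [2000], with the concepts $\exists\mathsf{bit}^l.P$ for $1\le l\le2m$ as the bits of two coordinates $i,j<S$. An $\mathcal{ALCOIF}$ concept $C$ of size $O(m^3)$ expresses the following about an element.

- It has an $h$-successor iff $i<S-1$, and all its $h$-successors are at $(i+1,j)$. The same holds for $v$ and the second coordinate.
- It satisfies ${\leqslant}1h^-.\top$ and ${\leqslant}1v^-.\top$. If $i=j=S-1$, it satisfies $\{o\}$.
- All its $h$- and $v$-successors satisfy $\exists\mathsf{spy}.\{a\}$.

Let $\mathcal H$ contain $\mathsf{spy}(a,a)$ and $(\forall\mathsf{spy}^-.C)(a)$, and assert that $a$ is at $(0,0)$. For each $l<|y|$, let it also assert that all $h^l$-successors of $a$ show the track bit $y_l$. Its size has an exponential bound $k$ that does not depend on $y$ and is computable in polynomial time.

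By F1, there is an $S\times S$ frame for $y$. Give each cell a $\mathsf{spy}$-edge to the origin $a$ and a private $\mathsf{bit}$-chain that encodes its coordinates. Let $o$ be the upper right cell, give the chain elements the tile $t_e$, and make $\mathsf{Goal}$ true everywhere. With the other hidden names empty, this is a model of $\mathcal K\cup\mathcal H$.

In any model of $\mathcal K\cup\mathcal H$, all elements reachable from $a$ by $h$ and $v$ satisfy $C$. Two of them with equal coordinates coincide. This follows by induction on the distance to $(S-1,S-1)$, using the nominal and inverse functionality. Hence these elements form an $S\times S$ frame with word $y$. Then $Z(a)$ is impossible, and F2 excludes every $B_t(a)$. So $\mathsf{Goal}(a)$ holds, and $\mathcal H$ is a hypothesis of size at most $k$. ∎
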